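# Nearly Optimal Numbers of Function Evaluations for the Local Solution of Sparse Nonlinear Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors and for every structurally nonsingular sparsity pattern, how many function values are needed to solve $n$ nonlinear equations near a root with a nonsingular, Lipschitz continuous Jacobian. Arithmetic is exact and free, and randomization is allowed. The answer is given by a width $\omega$ of the pattern, which can be computed in polynomial time. A quadratically convergent iteration without memory needs at least $\omega$ values per step, and a new algorithm uses at most $5\omega\min\{\omega,\log_2(2n/\omega)\}$. Each bound is attained, up to a constant factor, by some patterns. For irreducible patterns, unlimited memory reduces the cost of doubling the number of correct digits to no less than $\omega/\log_2(8\omega+1)$. Reducible patterns are governed by their widest diagonal block when memory is allowed. For Hessenberg systems, where column grouping requires $n$ groups, $\Theta(\sqrt n)$ values per quadratic step are necessary and sufficient. The algorithm uses extremely small difference steps and is not proposed for fixed-precision computation.

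**Key words.** evaluation complexity, finite difference, Jacobian, lower bound, nonlinear system of equations, order of convergence, sparsity

**AMS(MOS) subject classifications.** 65H10, 65F50, 65Y20

## 1. Introduction

Let $F=(f_1,\dots,f_n)^T$. We wish to solve

$$F(x)=0 \tag{1.1}$$

near a root $x^*$, using only values of $F$. The sparsity pattern $M$ of the Jacobian is known: $f_i$ depends only on the unknowns with indices in $S_i=\{j:(i,j)\in M\}$. We assume that $M$ admits a nonsingular matrix, and we order the equations so that $i\in S_i$.

Curtis, Powell, and Reid [10] and Coleman and Moré [8] divide the columns into $p$ groups, no two columns of a group meeting in a row. This gives a finite difference Newton step for $p+1$ function values. Li [14] saves one value by using the components of the previous step as the differences. His secant/finite difference algorithm has $r$-order at least $(1+\sqrt5)/2$ when those components do not vanish.

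Newsam and Ramsdell [17] replace $p$ by the length $r=\max_i|S_i|$ of the longest row, which is the least number of differences that determines the Jacobian; see also [1]. Schubert's update [19] uses one value per step and converges superlinearly [16], and Carlsson and Cary [7] fit each row to several earlier steps. Coleman and Xu [9] obtain Newton steps more cheaply than Jacobians, but they use the intermediate quantities of the program for $F$.

Less is known about what is necessary. Brent, Winograd, and Wolfe [5] found the best order for a single equation. Brent [4] compared the efficiencies of methods for dense systems. Dereziński, Epperly, and Meyer [11] proved that a dense linear system requires $n$ products with its matrix. The question behind [8], [10], and [14] is how few function values a given sparsity pattern requires. We show that neither $p$ nor $r$ answers this question, and that the following quantity does, up to logarithmic factors. Write $S_J=\bigcup_{j\in J}S_j$.

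**Definition 1.1.** A *$(\kappa,L)$-layering* of $M$ assigns to each equation $i$ a layer $\ell(i)\in\{1,\dots,L\}$ and a set $J_i$ of equations from lower layers, such that
$$|S_i\cup S_{J_i}|\le |J_i|+\kappa .$$
The *width* $\omega=\omega(M)$ is the least $w$ for which a $(w,w)$-layering exists.

Thus equation $i$ has at most $\kappa$ degrees of freedom once the equations $J_i$ are satisfied. A single layer shows that $\omega\le r\le p\le n$. The width does not depend on the ordering of the equations or of the unknowns.

The *graph* of $M$ has an arc $i\to j$ for each $j\in S_i$. Its strongly connected components give the irreducible diagonal blocks of $M$. Let $\omega_*$ be the largest width of these blocks, so that $\omega_*=\omega$ if $M$ is irreducible.

Let $\mathcal F(M,\Gamma)$, $\Gamma\ge1$, be the class of $F$ with pattern contained in $M$ and a root $x^*$ such that $\|F'(x^*)^{-1}\|\le\Gamma$, and such that $\|F'\|$ and the Lipschitz constant of $F'$ are at most $\Gamma$ on the ball of radius $1/\Gamma$ about $x^*$. A *method* receives a starting point and chooses each evaluation point as a measurable function of that point, the earlier values, and independent random numbers. Arithmetic is exact, and only evaluations of $F$ are counted.

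**Definition 1.2.** $N(M)$ is the least number of evaluations with which a method can pass from $x$ to a point $\bar x$ so that the following holds. For every $\Gamma$ there are $C,\varepsilon_0>0$ such that, whenever $F\in\mathcal F(M,\Gamma)$ and $\|x-x^*\|\le\varepsilon_0$,
$$\Pr\big[\|\bar x-x^*\|\le C\|x-x^*\|^2\big]\ge1-C\|x-x^*\|.$$

**Definition 1.3.** Let $\eta_k$ be the least distance from $x^*$ to one of the first $k$ evaluation points. A method has *order $\theta$ per evaluation* if, for every $F\in\bigcup_\Gamma\mathcal F(M,\Gamma)$ and every starting point close enough to $x^*$, with probability at least $1/2$ we have $\eta_k\le\exp(-\theta^k)$ for all large $k$. Let $\rho(M)$ be the supremum of these orders over all methods, and let $T(M)=1/\log_2\rho(M)$.

So $N(M)$ is the cost of a quadratically convergent iteration without memory, and $T(M)$ is the asymptotic cost of doubling the number of correct digits with unlimited memory. A method that reports approximations without evaluating them can be made to evaluate them at no more than twice the cost. We prove that, for every such pattern $M$,

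$$\omega\le N(M)\le 5\omega\min\{\omega,\log_2(2n/\omega)\}, \tag{1.2}$$

$$\frac{\omega_*}{\log_2(8\omega_*+1)}\le T(M)\le 5\omega_*\min\{\omega_*,\log_2(2n/\omega_*)\}. \tag{1.3}$$

In particular, a family of patterns admits an order per evaluation bounded away from $1$ if and only if $\omega_*$ is bounded on the family.

As an example, let $A$ be a full lower triangular matrix, and let $q=(\lambda^{n-1},\dots,\lambda,1)^T$. Then
$$(Aq)_i=\lambda^{n-i}\big(a_{ii}+O(\lambda)\big),$$
so one product gives the whole diagonal to any desired accuracy. In the same way, about $\sqrt n$ products give all the diagonal blocks of order $\sqrt n$. About $\sqrt n$ further products carry out block forward substitution. The system has then been solved although most entries of $A$ remain unknown.

Our algorithm, the elimination/finite difference (EFD) algorithm, extends this idea to all patterns. Several of its ingredients have precedents. Computing with a vanishing parameter comes from the approximate algorithms of Bini et al. [2]. Setting aside some unknowns is Steward's tearing [20], and subtracting known contributions from a difference is the substitution idea of Powell and Toint [18]. The width is a directed relative of graph admissibility (see [12]) in which the number of layers also counts. The lower bounds use Gaussian conditioning under adaptive queries, as in [3].

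The EFD algorithm is developed in §2 and its convergence is proved in §3. The lower bounds are in §4. Section 5 contains examples, which show that neither side of (1.2), nor the left side of (1.3), can be improved by more than a constant factor in terms of the width and $n$.

Throughout, $\|\cdot\|$ is the $l_2$ norm, $\|\cdot\|_F$ is the Frobenius norm, and $[n]=\{1,\dots,n\}$. The $i$th row of $A$ is $a_i^T$, the $j$th unit vector is $e_j$, and $P_i$ sets to zero the components outside $S_i$.

## 2. The EFD algorithm and its properties

Fix a $(\kappa,L)$-layering, and let
$$\partial_i=(S_i\cup S_{J_i})\setminus J_i .$$
Since $J_i\subset S_{J_i}$, we have $|\partial_i|\le\kappa$. Every path in the graph that leaves $J_i$ passes through $\partial_i$.

We first solve $Ax=b$ formally, using products $q\mapsto Aq$. Regard as indeterminates the entries of $A$ in $M$, the entries of $b$, and the entries of an $n\times3\kappa$ matrix $\xi$. Let $\mathbb K$ be the field of real rational functions in them. Because $M$ contains the diagonal, all principal minors of $A$ are nonzero in $\mathbb K$.

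Let $\lambda$ be one more indeterminate. An element of $\mathbb K(\lambda)$ is $O(\lambda^e)$ if its order at $\lambda=0$ is at least $e$. A sequence converges if the order of its difference from the limit tends to infinity. The arithmetic operations are continuous for this convergence, division being by nonzero elements.

A *program* is a fixed finite sequence of arithmetic operations and products $q\mapsto Aq$, starting from $b$, $\xi$, $\lambda$, and real constants. It has no other access to $A$. Choices such as pivots are made once, over $\mathbb K(\lambda)$, and so do not depend on numerical data.

**Definition 2.1.** A finite list of elements of $\mathbb K(\lambda)$ is *attainable with $N$ products* if it is a limit of outputs of programs that use at most $N$ products each.

We use two rules repeatedly. First, a limit of lists attainable with $N$ products is attainable with $N$ products. Second, suppose that a program with $N'$ products is applied to a list attainable with $N$ products. By continuity, the list together with the output is attainable with $N+N'$ products.

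Let $Z\subset[n]$ be a set of torn indices. For $0\le l\le L$, let $H_l=H_l(Z)$ be the matrix whose $j$th row is $a_j^T$ if $j\notin Z$ and $\ell(j)\le l$, and is $e_j^T$ otherwise. All its principal minors are nonzero. For $1\le l\le L+1$, let
$$V_l(Z)=\{x:\ x_j=0\ \text{ for } j\in Z,\quad a_j^Tx=0\ \text{ for } j\notin Z,\ \ell(j)<l\}.$$

The components $x_j$ with $j\notin Z$ and $\ell(j)\ge l$ are coordinates on $V_l(Z)$. Hence each $i\in[n]$ has a unique vector $u_i$, supported on $\{j\notin Z:\ell(j)\ge\ell(i)\}$, such that

$$u_i^Tx=a_i^Tx\qquad\text{for all }x\in V_{\ell(i)}(Z). \tag{2.1}$$

Let $U(Z)$ be the matrix with rows $u_i^T$. It is the result of block Gaussian elimination with the indices in $Z$ left out as pivots and as unknowns. Clearly $U([n])=0$. Our aim is to reach $U(\emptyset)$.

**Lemma 2.2.** *Suppose that $U(Z)$ and vectors $v^1,\dots,v^\nu$ are attainable with $N$ products. Then all the quantities*
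$$x_l^s=H_l^{-1}v^s,\qquad y_i^s=a_i^Tx^s_{\ell(i)-1}\qquad(0\le l\le L,\ i\in[n],\ 1\le s\le\nu)$$
*are together attainable with $N+\nu+L-1$ products.*

*Proof.* By (2.1) and induction on $l$, the spaces $V_l(Z)$ do not change if each $a_j$ in their definition is replaced by $u_j$. Since $V_{L+1}(Z)=\{0\}$, the principal submatrix of $U(Z)$ outside $Z$ is nonsingular. It is also block upper triangular.

For $j\notin Z$, let $c_j$ be the $j$th column of its inverse, extended by zeros on $Z$. Then $c_j\in V_{\ell(j)}(Z)$, and $c_j$ vanishes on the layers above $\ell(j)$. By (2.1), $H_{\ell(j)}c_j=e_j$. Therefore

$$x_0^s=v^s,\qquad x_l^s=x_{l-1}^s+\sum_{j\notin Z,\ \ell(j)=l}(v_j^s-y_j^s)\,c_j . \tag{2.2}$$

In particular, $x_{l'-1}^s-x_{l-1}^s\in V_l(Z)$ for $l'\ge l$. Consequently

$$a_i^Tx_{l'-1}^s=y_i^s+u_i^T\big(x_{l'-1}^s-x_{\ell(i)-1}^s\big)\qquad\text{for }l'\ge\ell(i). \tag{2.3}$$

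For $k=1,\dots,\nu+L-1$, call a pair $(l,s)$ with $1\le l\le L$ and $1\le s\le\nu$ *active* at step $k$ if $l+s-1=k$. Suppose that we have all $y_i^s$ with $\ell(i)+s-1<k$. Then (2.2) gives $x^s_{l-1}$ whenever $l+s-1\le k$. Take $\mu=\lambda^e$ and form the single product $Aq$, where
$$q=\sum_{(l,s)\text{ active}}\mu^{L-l}x_{l-1}^s .$$

Let $(\ell(i),s)$ be active. An active pair $(l',s')$ with $l'>\ell(i)$ has $s'<s$. Its contribution to $a_i^Tq$ is therefore known from (2.3). Subtract these contributions and divide by $\mu^{L-\ell(i)}$. What remains is $y_i^s$ plus terms containing positive powers of $\mu$, and it tends to $y_i^s$ as $e\to\infty$. The two rules complete the induction on $k$. ∎

Next we show how to shrink the torn set. Let $Z'\subset Z$. For $j\notin Z$, set $d(j)=\ell(j)$. For $j\in Z\setminus Z'$, let $d(j)$ be the highest layer that can be reached from $j$ by a path avoiding $Z'$, the trivial path included.

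**Definition 2.3.** The pair $(Z,Z')$ is *admissible* if each $J_i$ contains at most $2\kappa$ indices $j\in Z\setminus Z'$ with $d(j)\ge\ell(i)$. A *chain of length $m$* is a sequence $[n]=Z_0\supset Z_1\supset\dots\supset Z_m=\emptyset$ whose consecutive pairs are admissible.

**Lemma 2.4.** *If $(Z,Z')$ is admissible and $U(Z)$ is attainable with $N$ products, then $U(Z')$ is attainable with $N+3\kappa+L-1$ products.*

*Proof.* Fix $i$, and write $l=\ell(i)$ and $H=H_{l-1}(Z)$. Let
$$W=\operatorname{span}\{H^{-1}e_j:\ j\notin Z',\ d(j)\ge l\}.$$
We first prove that

$$V_l(Z')\subset W,\qquad \dim P_iW\le3\kappa. \tag{2.4}$$

Let $x\in V_l(Z')$ and $v=Hx$. Then $v_j=0$ if $j\in Z'$, and also if $j\notin Z$ and $\ell(j)<l$. Now let $j\in Z\setminus Z'$ have $d(j)<l$, and let $R$ be the set reached from $j$ by paths avoiding $Z'$. The equations in $R$ belong to layers below $l$, so they vanish at $x$. They involve only unknowns in $R\cup Z'$, and $x$ vanishes on $Z'$. The principal submatrix of $A$ on $R$ is nonsingular, so $x$ vanishes on $R$. Thus $v_j=x_j=0$. This proves the inclusion.

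For the dimension, let $x\in W$ and $v=Hx$. The rows $J_i$ of $H$ involve only the unknowns in $J_i\cup\partial_i$, and the principal submatrix of $H$ on $J_i$ is nonsingular. So $P_ix$ is a linear function of the components of $x$ in $\partial_i$ and those of $v$ in $J_i$. By admissibility, all but $2\kappa$ of the latter vanish identically on $W$. This proves (2.4).

Now let $\mu$ stand for a power of $\lambda$. Apply Lemma 2.2 to the vectors
$$v^s=\sum_{j\notin Z'}\mu^{L-d(j)}\xi_{js}e_j,\qquad s=1,\dots,3\kappa,$$
which do not depend on $i$. We obtain $p_s=P_iH^{-1}v^s$ and $a_i^Tp_s=y_i^s$.

Let $X$ have as its columns a maximal independent subset of the $p_s$. The matrix $X^TX$ is nonsingular, because a nontrivial sum of squares of real rational functions is nonzero. With $\Pi=X(X^TX)^{-1}X^T$, we can compute $w_i=\Pi a_i$ from $X$ and $X^Ta_i$. For real arguments $\Pi$ is an orthogonal projector, so its entries are bounded and have no pole at $\mu=0$. Thus $\Pi=\Pi^0+O(\mu)$, where $\Pi^0$ is symmetric and has entries in $\mathbb K$.

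We claim that $\Pi^0$ is the identity on $P_iW$. Put $g_j=P_iH^{-1}e_j$ for $j\notin Z'$. Choose a basis $\{g_\beta:\beta\in B\}$ of their span greedily, in order of decreasing $d(j)$. Each $g_j$ is then a combination of the $g_\beta$ with $d(\beta)\ge d(j)$, with coefficients that depend only on $A$. Hence
$$p_s=\sum_{\beta\in B}\mu^{L-d(\beta)}\big(\xi'_{\beta s}+O(\mu)\big)g_\beta ,$$
where $\xi'_{\beta s}$ is $\xi_{\beta s}$ plus a combination of the $\xi_{js}$ with $j\notin B$.

The set $B'=\{\beta\in B:d(\beta)\ge l\}$ indexes a basis of $P_iW$, so $|B'|\le3\kappa$. The rows of $(\xi'_{\beta s})$ indexed by $B'$ are therefore independent. For each $\beta\in B'$, some combination of the $p_s$ with $O(1)$ coefficients thus equals
$$\mu^{L-d(\beta)}g_\beta+O(\mu^{L-l+1}).$$
Since $d(\beta)\ge l$, the range of $\Pi$ contains a vector $g_\beta+O(\mu)$. Applying $\Pi$ to this vector and setting $\mu=0$ gives $\Pi^0g_\beta=g_\beta$, as claimed.

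Take $\mu=\lambda^e$ and let $e\to\infty$. The vectors $w_i^0=\Pi^0a_i$, $i\in[n]$, are then attainable with $N+3\kappa+L-1$ products. Each is supported on $S_i$. By the claim and (2.4),
$$(w_i^0)^Tx=a_i^Tx\qquad\text{for }x\in V_{\ell(i)}(Z').$$
By induction on $l$, the rows $w_i^0$ define the same spaces $V_l(Z')$ as the rows $a_i$. Block elimination applied to these rows is therefore well defined and yields $U(Z')$. It needs no further products. ∎

**Lemma 2.5.** *There is a chain of length at most $L$. There is also a chain of length at most $\max\{1,\log_2(2n/\kappa)\}$.*

*Proof.* For the first assertion, take $Z_k=\{j:\ell(j)>k\}$. Every $j\in Z_k\setminus Z_{k+1}$ has $d(j)=\ell(j)$, so $d(j)<\ell(i)$ whenever $j\in J_i$.

For the second, set $Y_0=[n]$ and construct $Y_{k+1}$ from $Y_k$ as follows. Begin with $Y_{k+1}$ empty and all elements of $Y_k$ unmarked. Visit the equations in order of nondecreasing layer. Whenever $J_i$ contains more than $2\kappa$ unmarked elements of $Y_k$, mark them and add $\partial_i$ to $Y_{k+1}$.

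Then $|Y_{k+1}|\le|Y_k|/2$, and $Y_{k+1}$ is empty if $|Y_k|\le2\kappa$. Let $m$ be the first index with $Y_m=\emptyset$. If $m\ge2$, then $2\kappa<|Y_{m-2}|\le2^{2-m}n$, so $m<\log_2(2n/\kappa)$.

Set $Z_k=Y_k\cup\dots\cup Y_m$, so that $Z_k\setminus Z_{k+1}\subset Y_k$. Just after $i$ has been visited, $J_i$ contains at most $2\kappa$ unmarked elements of $Y_k$. An element $j\notin Z_{k+1}$ marked by that time lies in some $J_{i'}$ with $\ell(i')\le\ell(i)$ and $\partial_{i'}\subset Z_{k+1}$. A path from $j$ that avoids $Z_{k+1}$ stays in $J_{i'}$, so $d(j)<\ell(i)$. Hence $(Z_k,Z_{k+1})$ is admissible. ∎

**Theorem 2.6.** *Given a $(\kappa,L)$-layering and a chain of length $m$, there is a program with at most $m(3\kappa+L-1)+L$ products whose output is $A^{-1}b+O(\lambda)$.*

*Proof.* Start from $U([n])=0$ and apply Lemma 2.4 along the chain. Then apply Lemma 2.2 with $Z=\emptyset$, $\nu=1$, and $v^1=b$, noting that $H_L(\emptyset)=A$. ∎

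For (1.1), we replace the products by differences. We also perturb the data at random, so that they avoid the exceptional set of the program. The integers $c_1$ and $c_2$ below are chosen in Lemma 3.1.

**Algorithm 2.7 (one EFD step).** Given the program of Theorem 2.6, a point $x$, and a tolerance $\varepsilon>0$:

1. Draw a matrix $E$ with pattern $M$, a vector $b'$, and the matrix $\xi$, with independent entries uniform on $[-1,1]$.
2. Set $\lambda=\varepsilon^{c_1}$, $h=\lambda^{c_2}$, and $b=F(x)/\varepsilon+\varepsilon b'$.
3. Run the program, answering each request for $Aq$ by
$$\frac{F(x+hq)-F(x)}{h}+\varepsilon Eq .$$
4. If the output is $s$, set $\bar x=x-\varepsilon s$.

The step uses at most

$$m(3\kappa+L-1)+L+1 \tag{2.5}$$

values of $F$. If a division by zero occurs, or a point falls outside the domain of $F$, the step is abandoned and $\bar x=x$.

## 3. Local convergence properties

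We first estimate a single step. We allow small errors in the function values, because they will be needed for reducible patterns.

**Lemma 3.1.** *There are integers $c_1,c_2,c_3$, depending only on the program, with the following property. For every $\Gamma$ there are $C,\varepsilon_0>0$ such that, if $F\in\mathcal F(M,\Gamma)$, $\varepsilon\le\varepsilon_0$, and $\|x-x^*\|\le2\Gamma\varepsilon$, then outside an event of probability at most $\varepsilon$, Algorithm 2.7 evaluates $F$ only within distance $\varepsilon$ of $x$, and*
$$\|\bar x-x^*\|\le C\varepsilon^2 .$$
*Outside the same event, this remains true if each function value has an arbitrary error of norm at most $\varepsilon^{c_3}$.*

*Proof.* Let $\vartheta=(A,b,\xi)\in\mathbb R^d$. List the nonzero intermediate values of the formal program, together with the nonzero components of its output minus $A^{-1}b$. Each has the form
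$$\lambda^e\,\frac{\alpha(\vartheta)+\lambda\beta(\vartheta,\lambda)}{\alpha'(\vartheta)+\lambda\beta'(\vartheta,\lambda)}$$
with polynomials $\alpha,\alpha'\ne0$ and $\beta,\beta'$. Let $\Delta(\vartheta)$ be the product of all the $\alpha$ and $\alpha'$.

Suppose that $\vartheta$ lies in a fixed cube, that $\lambda$ is small, and that

$$|\Delta(\vartheta)|\ge\lambda^{1/4}. \tag{3.1}$$

Then each $|\alpha|$ and $|\alpha'|$ is at least a constant times $\lambda^{1/4}$. So each listed value has modulus between constant multiples of $\lambda^{e+1/4}$ and $\lambda^{e-1/4}$. In particular, the output differs from $A^{-1}b$ by $O(\lambda^{3/4})$.

Moreover, for some $c_0\ge1$ depending only on the program, all values have modulus at most $\lambda^{-c_0}$, and all divisors have modulus at least $\lambda^{c_0}$. Each operation therefore amplifies sufficiently small errors by at most a fixed power of $1/\lambda$. There are finitely many operations. Hence there is an integer $c_4$, depending only on the program, such that errors of norm at most $\lambda^{c_4}$ in $b$ and in the products have the following effect: each requested vector still satisfies $\|q\|\le\lambda^{-c_0-1}$, and the output $s$ satisfies

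$$\|s-A^{-1}b\|\le\lambda^{1/2}. \tag{3.2}$$

Take $A=F'(x)+\varepsilon E$ and $b=F(x)/\varepsilon+\varepsilon b'$. Then $\vartheta$ lies in a cube depending only on $M$ and $\Gamma$, and it has density at most $\varepsilon^{-d}$. For a nonzero polynomial $\Delta$ of degree at most $D$, the part of a fixed cube on which $|\Delta|\le\tau$ has measure $O(\tau^{1/D})$ [6]. Thus (3.1) fails with probability $O(\varepsilon^{-d}\lambda^{1/(4D)})$. This is at most $\varepsilon$ for small $\varepsilon$ if $c_1\ge4D(d+2)$.

Step 3 returns $Aq$ with error at most $\Gamma h\|q\|^2+2\varepsilon^{c_3}/h$. The error in $b$ is at most $\varepsilon^{c_3-1}$. Choosing $c_2$ and then $c_3$ large makes both at most $\lambda^{c_4}$, and makes $h\|q\|\le\varepsilon$. By induction over the requests, (3.2) applies. Since $\lambda^{1/2}\le\varepsilon$,
$$\bar x=x-\varepsilon A^{-1}b+O(\varepsilon^2)=x-F'(x)^{-1}F(x)+O(\varepsilon^2).$$
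The usual estimate for a Newton step finishes the proof. ∎

**Theorem 3.2.** *Let $F\in\mathcal F(M,\Gamma)$. Apply Algorithm 2.7 repeatedly, with fresh random numbers and $\varepsilon=\|F(x)\|$, stopping if this value is zero. If $x^0$ is close enough to $x^*$, the iterates converge $q$-quadratically with probability at least $1-C\|x^0-x^*\|$. Moreover, $N(M)$ is at most the number (2.5), and*
$$N(M)\le5\omega\min\{\omega,\log_2(2n/\omega)\}.$$

*Proof.* Near $x^*$ we have $\|x-x^*\|\le2\Gamma\|F(x)\|\le2\Gamma^2\|x-x^*\|$. Lemma 3.1 then gives the property in Definition 1.2. While the steps succeed, the errors decrease at least geometrically, so the failure probabilities sum to $O(\|x^0-x^*\|)$. For $\kappa=L=\omega$, the number (2.5) is at most $5\omega m$, and Lemma 2.5 bounds $m$. ∎

With memory, all the diagonal blocks can be treated by the same evaluations.

**Theorem 3.3.** *For every pattern, $T(M)\le5\omega_*\min\{\omega_*,\log_2(2n/\omega_*)\}$.*

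*Proof.* Call the right side $N_*$. Number the blocks $1,\dots,B$ so that the equations $F_\beta$ of block $\beta$ involve only blocks $1,\dots,\beta$. Each block has an $(\omega_*,\omega_*)$-layering, and hence an EFD step with at most $N_*$ values. Let $c_3$ be the largest of the corresponding constants in Lemma 3.1.

Fix $1<\theta<2$, and set
$$\varepsilon_{B,k}=\|F(x^0)\|^{\theta^k},\qquad\varepsilon_{\beta-1,k}=\varepsilon_{\beta,k}^{\,c_3+1}.$$
A fixed number of the iterations in Theorem 3.2 reduces the error below $\varepsilon_{1,0}$, with probability tending to $1$ as $x^0\to x^*$.

Suppose that at stage $k$ the error in each block $\beta$ is at most $\varepsilon_{\beta,k}$. Run the EFD steps of all the blocks simultaneously, with these tolerances. Each evaluation point is assembled from the points requested by the separate blocks. A block that has finished its requests supplies its current iterate.

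If the steps of the earlier blocks succeed, their components lie within $2\varepsilon_{\beta-1,k}$ of the root. Block $\beta$ thus receives values of $F_\beta(x_1^*,\dots,x^*_{\beta-1},\cdot)$ with error $O(\varepsilon_{\beta-1,k})\le\varepsilon_{\beta,k}^{c_3}$. This function has a nonsingular Jacobian at $x_\beta^*$. By Lemma 3.1, the new error in block $\beta$ is at most $C\varepsilon_{\beta,k}^2\le\varepsilon_{\beta,k+1}$, except with probability $\varepsilon_{\beta,k}$.

The sum of all the failure probabilities tends to zero as $x^0\to x^*$. Hence $\rho(M)\ge\theta^{1/N_*}$ for every $\theta<2$. ∎

## 4. Lower bounds

For $K\subset[n]$, define
$$r_i(K)=\min_{J\subset K}\big(|S_i\cup S_J|-|J|\big).$$
Given $w$, set
$$K_0=\emptyset,\qquad K_l=\{i:\ r_i(K_{l-1})\le w\}.$$
The sets $K_l$ increase with $l$.

**Lemma 4.1.** *A $(w,w)$-layering exists if and only if $K_w=[n]$. For almost every $A$ with pattern $M$,*

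$$\dim\operatorname{span}\{P_iA^{-1}e_j:\ j\notin K\}=r_i(K)\qquad\text{for all }i\text{ and }K. \tag{4.1}$$

*The width can be computed in polynomial time.*

*Proof.* In a $(w,w)$-layering, induction shows that the first $l$ layers lie in $K_l$. Conversely, if $K_w=[n]$, let $\ell(i)$ be the first $l$ with $i\in K_l$, and let $J_i$ attain $r_i(K_{l-1})$.

The vectors $A^{-1}e_j$ with $j\notin K$ span the null space of the rows $K$. Its image under $P_i$ has dimension $|S_i|-|K|+\nu$, where $\nu$ is the rank of the submatrix with rows $K$ and columns outside $S_i$. For almost every $A$, this rank is the size of a maximum matching in the pattern of that submatrix [13]. By the König–Ore formula [15], that size is
$$|K|-\max_{J\subset K}\big(|J|-|S_J\setminus S_i|\big).$$
This proves (4.1). It also shows that each $r_i(K)$ is obtained from one bipartite matching problem. ∎

The next lemma says that a random affine system keeps its root hidden from the first $\omega$ evaluation points.

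**Lemma 4.2.** *There are a nonsingular matrix $A_0$ with pattern $M$, a neighborhood $\mathcal A$ of $A_0$ among matrices with this pattern, and constants $C,\sigma_0>0$ with the following property. Let $A\in\mathcal A$, $0<\sigma\le\sigma_0$, and*
$$G(u)=Au+\sigma(Eu+g),$$
*where $E$ has pattern $M$, and the entries of $g$ and those of $E$ in $M$ are independent and standard normal. On the event*
$$\mathcal B=\{\|E\|_F+\|g\|\le\sigma^{-1/2}\},$$
*$G$ has a unique root $u^*$, and $\|u^*\|\le1/4$. If $u^1,\dots,u^\omega$ are the evaluation points of any method, then with probability at least $1-C\sigma$ the event $\mathcal B$ holds and*
$$\|u^k-u^*\|\ge\sigma^{2\omega},\qquad k=1,\dots,\omega.$$
*If $M$ is irreducible, the conclusion holds with $\min_i\|P_i(u^k-u^*)\|$ on the left.*

*Proof.* Form the sets $K_l$ with $w=\omega-1$. Then $K_{\omega-1}\ne[n]$. Choose a nonsingular $A_0$ satisfying (4.1).

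If $M$ is irreducible, require also that $A_0^{-1}$ have no zero entry. This holds for almost every $A_0$, because the inverse of the identity minus a small positive multiple of the adjacency matrix of the graph is positive.

Let $1\le k\le\omega-1$ and $i\notin K_k$. By (4.1), the vectors $(0,P_iA_0^{-1}e_j)\in\mathbb R^{1+n}$ with $j\notin K_{k-1}$ span at least $\omega$ dimensions. By compactness there is a constant $c>0$ such that, for every subspace of dimension less than $\omega$, one of these vectors is at distance at least $c$ from it. We take $c$ no larger than the modulus of any nonzero entry of $A_0^{-1}$. We then choose $\mathcal A$ and $\sigma_0$ small.

The assertions about $u^*$ are now clear, and Markov's inequality gives $\Pr[\mathcal B]\ge1-C\sigma$. We may fix the random numbers of the method. Define
$$Q_i^k=\operatorname{span}\{(1,P_iu^s):s\le k\},\qquad d_i^k(u)=\operatorname{dist}\big((1,P_iu),Q_i^k\big).$$
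Let $\mathcal D_k$ be the event that $\mathcal B$ holds and $d_i^k(u^*)\ge\sigma^{2k}$ for all $i\notin K_k$. Thus $\mathcal D_0=\mathcal B$.

The main estimate is the following. Let $P$ be the identity or one of the $P_i$. Let an affine subspace $Q\subset\mathbb R^{1+n}$ and an index $j\notin K_{k-1}$ be determined by the first $k-1$ values. Suppose that $(0,PA_0^{-1}e_j)$ has distance at least $c$ from the direction space of $Q$. Then

$$\Pr\big[\mathcal D_{k-1}\ \text{ and }\ \operatorname{dist}((1,Pu^*),Q)<\sigma^{2k}\big]\le C\sigma. \tag{4.2}$$

To prove this, condition on the first $k-1$ values and on every row of $(g,E)$ except row $j$. The conditional law of row $j$ is the standard normal law given its inner products with the vectors $(1,P_ju^s)$, $s<k$. Indeed, each $u^s$ is a function of the earlier values, so its choice imposes no further condition. For any $y$ determined by the conditioning, $G_j(y)$ is therefore normal with standard deviation $\sigma d_j^{k-1}(y)$.

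We may assume that the fixed rows satisfy the bound in $\mathcal B$. The equations other than $j$ then define a line, on which $u^*$ lies. It has a direction vector close to $A_0^{-1}e_j$. So the points $u$ of this line with $\operatorname{dist}((1,Pu),Q)<\sigma^{2k}$ form an interval of length at most $C\sigma^{2k}$. If the interval is empty, there is nothing to prove. Otherwise let $y$ be its midpoint.

On the event in (4.2) we have $\|y-u^*\|\le C\sigma^{2k}$. Hence
$$|G_j(y)|\le C\sigma^{2k},\qquad d_j^{k-1}(y)\ge\sigma^{2k-2}-C\sigma^{2k}\ge\tfrac12\sigma^{2k-2}.$$
The second inequality is decided by the conditioning. When it holds, the first has conditional probability at most $C\sigma^{2k}/\sigma^{2k-1}=C\sigma$. This proves (4.2).

For $1\le k\le\omega-1$ and $i\notin K_k$, apply (4.2) with $P=P_i$ and $Q=Q_i^k$. This subspace is determined by the first $k-1$ values and has dimension less than $\omega$, so a suitable $j$ exists. It follows that $\mathcal D_0,\dots,\mathcal D_{\omega-1}$ all hold with probability at least $1-C\sigma$.

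Finally, for $1\le k\le\omega$, apply (4.2) with $Q$ equal to the single point $(1,Pu^k)$ and any $j\notin K_{\omega-1}$. Here $P$ is the identity or, in the irreducible case, any $P_i$. ∎

**Theorem 4.3.** *For every pattern, $N(M)\ge\omega$. This holds even if $F$ is known to be affine.*

*Proof.* Suppose that $\omega-1$ evaluations suffice. Take $A=A_0$ in Lemma 4.2, and fix $\sigma$ so that the conclusion has probability at least $3/4$. Apply the method to $F(x)=\varepsilon G(x/\varepsilon)$, starting from $x=0$, and regard its output as an $\omega$th evaluation point.

On $\mathcal B$, the function $F$ lies in $\mathcal F(M,\Gamma)$ for a fixed $\Gamma$, and $\|x^*\|\le\varepsilon$. With probability at least $3/4$, the event $\mathcal B$ holds and $\|\bar x-x^*\|\ge\sigma^{2\omega}\varepsilon$. For small $\varepsilon$ this contradicts Definition 1.2. ∎

To treat methods with memory, we place independent copies of this problem at a sequence of scales.

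**Theorem 4.4.** *Let $\nu\ge2$ be an integer. For every pattern and every method, there is an $F\in C^\nu(\mathbb R^n)$ with pattern contained in $M$, bounded derivatives of orders $1$ to $\nu$, and a unique root, at which $F'$ is nonsingular, such that for almost every starting point, with probability one,*

$$\limsup_{k\to\infty}\big(\max\{1,\log(1/\eta_k)\}\big)^{1/k}\le(4\nu\omega_*+1)^{1/\omega_*}. \tag{4.3}$$

*In particular, $T(M)\ge\omega_*/\log_2(8\omega_*+1)$.*

*Proof.* Take $f_i(x)=x_i$ outside a block of largest width, and let the equations of that block depend only on its own unknowns. This reduces the theorem to the case in which $M$ is irreducible and $\omega_*=\omega$.

Choose a small $R_1>0$, and set
$$\sigma_m=R_m^{2\nu},\qquad R_{m+1}=R_m\sigma_m^{2\omega}=R_m^{4\nu\omega+1}.$$
Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$, and equal to $0$ on $[1,\infty)$. Start with $F_0(x)=A_0x$, $A_1=A_0$, and $z_1=0$.

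At stage $m$, draw independent $E_m$ and $g_m$. Let $G_m$, $\mathcal B_m$, and $u_m^*$ be as in Lemma 4.2 for $A=A_m$ and $\sigma=\sigma_m$. If $\mathcal B_m$ fails, leave the function, the matrix, and the center unchanged. Otherwise, writing $u=(x-z_m)/R_m$, define
$$(F_m)_i(x)=(F_{m-1})_i(x)+R_m\sigma_m\,\chi(\|P_iu\|)\,(E_mu+g_m)_i,$$
$$A_{m+1}=A_m+\sigma_mE_m,\qquad z_{m+1}=z_m+R_mu_m^* .$$

For small $R_1$, all the $A_m$ lie in $\mathcal A$. By induction, $F_{m-1}(x)=A_m(x-z_m)$ for $\|x-z_m\|\le R_m$. Indeed, when $\mathcal B_m$ holds, $F_m(x)=R_mG_m(u)$ on the concentric ball of half that radius, and this ball contains the next one.

The $m$th perturbation respects the pattern. Its $C^\nu$ norm is $O(R_m^{1-\nu}\sigma_m^{1/2})=O(R_m)$. So $F_m$ converges to a function $F$ for which $F-F_0$ has small $C^\nu$ norm. Its unique root is $x^*=\lim z_m$, the Jacobian there is nonsingular, and $\|x^*-z_m\|\le R_m/2$.

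The sets
$$\mathcal C_m=\{x:\ \|P_i(x-z_m)\|<R_m\text{ for some }i\}$$
decrease with $m$, and $F=F_{m-1}$ outside $\mathcal C_m$. Fix a starting point. Let $k_m$ be the index of the first evaluation point in $\mathcal C_m$, with $k_m=\infty$ if there is none.

Condition on the stages before $m$ and on the random numbers of the method. This determines $k_m$ and the evaluation points up to and including number $k_m$. Suppose that $k_m$ is finite. On $\mathcal B_m$, a value of $F_m$ can be computed from $F_{m-1}$ and one value of $G_m$. The continuation of the method on $F_m$ can thus be simulated by a method for $G_m$.

By Lemma 4.2, with probability at least $1-C\sigma_m$, the points numbered $k_m,\dots,k_m+\omega-1$ in this continuation lie outside $\mathcal C_{m+1}$. There $F=F_m$, so they are also the points of the run on $F$. Therefore
$$\Pr[k_{m+1}<k_m+\omega]\le C\sigma_m .$$

By the Borel–Cantelli lemma, almost surely $k_m\ge\omega m-O(1)$. For $k<k_m$ we have $\eta_k\ge R_m/2$, and
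$$\log(1/R_m)=(4\nu\omega+1)^{m-1}\log(1/R_1).$$
This gives (4.3) almost surely, for each starting point. The distribution of $F$ does not depend on the starting point. By Fubini's theorem, some fixed $F$ satisfies (4.3) almost surely for almost every starting point. The last assertion is the case $\nu=2$. ∎

Theorems 3.2, 3.3, 4.3, and 4.4 prove (1.2) and (1.3).

## 5. Examples

We now compare the bounds on several patterns. All the counts are theoretical.

**Example 5.1 (dense).** Here $\omega=\omega_*=n$, and finite difference Newton uses $n+1$ values. Reusing one difference Jacobian for $s$ steps gives order $s+1$ for $n+s$ values; see [4]. Taking $s$ near $n/\log n$ and comparing with Theorem 4.4 gives
$$T(M)=(1+o(1))\,n/\log_2n .$$
So the left sides of (1.2) and (1.3) are asymptotically attained.

**Example 5.2 (tridiagonal and arrowhead).** A tridiagonal pattern with $n\ge5$ has $\omega=p=3$. The algorithm of [10] is therefore within one evaluation of $N(M)$.

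For the arrowhead pattern, $S_i=\{i,n\}$ for $i<n$ and $S_n=[n]$, so $p=r=n$. Putting equation $n$ in a second layer gives $\omega\le2$. Hence $N(M)\le20$ for all $n$.

**Example 5.3 (few tears).** Suppose that deleting a set $Z$ of $t$ vertices leaves the graph with no cycles other than loops. Order the remaining indices triangularly, and put $Z$ last. Cut this order into at most $s=\lceil\sqrt n\,\rceil$ consecutive layers of size at most $s$.

Let $J_i$ consist of all indices of lower layers that are not in $Z$. Then $\partial_i$ lies in the union of $Z$ and the layer of $i$, so we have a $(t+s,s)$-layering. The sequence $[n]\supset Z\supset\emptyset$ is a chain. In its first pair, every $j\notin Z$ has $d(j)=\ell(j)$. In its second pair, no $J_i$ meets $Z$. By (2.5),

$$N(M)\le6t+9\lceil\sqrt n\,\rceil, \tag{5.1}$$

however long the rows may be.

**Example 5.4 (Hessenberg and triangular).** Let $S_i=\{1,\dots,\min(i+1,n)\}$. This pattern is irreducible and has $p=r=n$. For $i>k$ we have $r_i(\{1,\dots,k\})=|S_i|-k$. By Lemma 4.1, $\omega$ is the least $w$ with $w^2-w+1\ge n$.

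Pair equation $i$ with unknown $i+1$ for $i<n$, and equation $n$ with unknown $1$. Example 5.3 then applies with $t=1$, and
$$\sqrt n\le N(M)\le9\lceil\sqrt n\,\rceil+6 .$$
With memory, $T(M)$ lies between constant multiples of $\sqrt n/\log n$ and $\sqrt n$.

For the full triangular pattern, the same computation gives $\omega=\lceil\sqrt n\,\rceil$ and $N(M)=\Theta(\sqrt n)$. Here $\omega_*=1$, so $T(M)\le5$. Thus memory can give a large saving on a reducible pattern.

Our last example shows that the right side of (1.2) is also attained within a constant factor.

**Theorem 5.5.** *Let $\kappa$ and $H$ be integers with $1\le H\le2\kappa$. There is a pattern with $n=\kappa2^H$ and $\omega=2\kappa$ for which*
$$N(M)\ge\kappa H=\tfrac12\,\omega\log_2(2n/\omega).$$
*In particular, $N(M)\ge\omega^2/2$ when $H=2\kappa$.*

*Proof.* Take a complete binary tree of height $H$. Give each leaf $\kappa$ unknowns. Give each internal node $\kappa$ equations, each involving all the unknowns below that node. Add $\kappa$ extra equations involving all the unknowns.

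Match each internal node with the leftmost leaf of its right subtree, and the extra equations with the leftmost leaf of the tree. This shows that the pattern is structurally nonsingular.

Use heights as layers, with the extra equations placed at the root. Let $J_i$ consist of the equations strictly below the node of $i$. This is a $(2\kappa,H)$-layering. Every row has at least $2\kappa$ entries, so $\omega=2\kappa$.

Let $A$ have independent standard normal entries in this pattern, and let a method request products with vectors $u^1,u^2,\dots$. For a node $v$ of height $h$, let $P_v$ be the projection onto the unknowns below $v$. Let $A_v$ consist of the rows at or below $v$, without the extra rows. We claim that for every $\delta>0$ there is a $c>0$, independent of the method, such that with probability at least $1-\delta$,

$$\|A_vy\|\ge c\|y\|\qquad\text{for all }y\in\operatorname{span}\{P_vu^s:\ s\le h\kappa\}. \tag{5.2}$$

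For $h=0$ there is nothing to prove. For $h\ge1$, write $A_vy=(By,Dy)$, where $D$ consists of the $\kappa$ rows at $v$. Let
$$Q=\operatorname{span}\{P_vu^s:s\le(h-1)\kappa\}.$$
Apply the claim to the two children, and choose $\Gamma$ large. With probability as close to $1$ as we wish,

$$\|By\|\ge c\|y\|\quad\text{and}\quad\|Dy\|\le\Gamma\|y\|\qquad\text{for all }y\in Q. \tag{5.3}$$

On this event, every unit vector of the form $(0,z)$ has distance at least $c'=c/(c+\Gamma)$ from $A_vQ$.

Orthonormalize the next $\kappa$ projected requests against their predecessors, skipping the dependent ones. This gives vectors $q_1,q_2,\dots$, at most $\kappa$ in number. At the request that produces $q_s$, condition on the earlier answers and on all rows other than $D$. This decides (5.3) and determines both $Bq_s$ and
$$Y=A_v\big(Q+\operatorname{span}\{q_1,\dots,q_{s-1}\}\big).$$
The vector $Dq_s$ remains standard normal in $\mathbb R^\kappa$.

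Since $s-1<\kappa$, there is a unit vector $(0,z)$ whose component orthogonal to $A_vQ$ is orthogonal to $Y$. On (5.3), its distance from $Y$ is at least $c'$. By considering the component of $Dq_s$ along $z$, we see that $\operatorname{dist}(A_vq_s,Y)<\tau$ has conditional probability at most $\tau/c'$.

For small $\tau$, all these distances are therefore at least $\tau$, and $\|A_v\|\le\Gamma$, with probability as close to $1$ as we wish. Suppose that $\|A_vy\|\ge c''\|y\|$ on the span preceding $q_s$. For $y$ in that span,
$$\|A_v(y+\alpha q_s)\|\ge\max\{\tau|\alpha|,\ c''\|y\|-\Gamma|\alpha|\}.$$
This gives a positive lower bound, depending only on $c''$, $\tau$, and $\Gamma$, on the enlarged span. At most $\kappa$ repetitions prove (5.2).

Now take $F(x)=Ax-\varepsilon b$, where $b$ is a unit vector supported on the extra rows, and start from $x=0$. If the method uses fewer than $\kappa H$ evaluations, regard its output $\bar x$ as one more request. Let $v$ be the root, so that $A_vx^*=0$.

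For suitable $c$ and $\Gamma$, independent of $\varepsilon$, the inequality (5.2) and the bounds $\|A\|,\|A^{-1}\|\le\Gamma$ hold with probability at least $3/4$. On this event $c\|\bar x\|\le\Gamma\|\bar x-x^*\|$, and hence
$$0<\|x^*\|\le(1+\Gamma/c)\,\|\bar x-x^*\| .$$
Since $\|x^*\|\le\Gamma\varepsilon$, this contradicts Definition 1.2 as $\varepsilon\to0$. ∎

## 6. Concluding remarks

Near a regular root and in exact arithmetic, the number of function values required by a sparse system is determined, up to logarithmic factors, by the width of its pattern. When memory is allowed, the relevant quantity is the largest width of a diagonal block. These numbers can be far smaller than the number of column groups or the length of the longest row, because a Newton step can be found without finding the Jacobian. The lower bounds apply to all methods, including randomized ones, and any fixed finite amount of additional smoothness changes only the constant inside the logarithm in (1.3).

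Three limitations remain. The exponents $c_1$ and $c_2$ may be very large, so the EFD algorithm establishes an evaluation count rather than a floating-point method. The upper bounds use randomization, and we have not proved them for deterministic methods. Finally, Theorem 5.5 shows that $\omega$ and $n$ alone cannot determine $N(M)$ within a constant factor. Whether a finer, efficiently computable invariant does so is open.

## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, *Fixed-sparsity matrix approximation from matrix-vector products*, arXiv:2402.09379, 2024.

[2] D. Bini, M. Capovani, F. Romani, and G. Lotti, *$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication*, Inform. Process. Lett., 8 (1979), pp. 234–235.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. Conference on Learning Theory, 2020.

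[4] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.

[5] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[6] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[7] J. Carlsson and J. R. Cary, *The hypersecant Jacobian approximation for quasi-Newton solves of sparse nonlinear systems*, arXiv:0905.1054, 2009.

[8] T. F. Coleman and J. J. Moré, *Estimation of sparse Jacobian matrices and graph coloring problems*, SIAM J. Numer. Anal., 20 (1983), pp. 187–209.

[9] T. F. Coleman and W. Xu, *Fast (structured) Newton computations*, SIAM J. Sci. Comput., 31 (2008), pp. 1175–1191.

[10] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974), pp. 117–119.

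[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[12] Z. Dvořák, *Constant-factor approximation of the domination number in sparse graphs*, European J. Combin., 34 (2013), pp. 833–840.

[13] J. Edmonds, *Systems of distinct representatives and linear algebra*, J. Res. Nat. Bur. Standards, 71B (1967), pp. 241–245.

[14] G. Li, *The secant/finite difference algorithm for solving sparse nonlinear systems of equations*, SIAM J. Numer. Anal., 25 (1988), pp. 1181–1196.

[15] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, Amsterdam, 1986.

[16] E. Marwil, *Convergence results for Schubert's method for solving sparse nonlinear equations*, SIAM J. Numer. Anal., 16 (1979), pp. 588–604.

[17] G. N. Newsam and J. D. Ramsdell, *Estimation of sparse Jacobian matrices*, SIAM J. Algebraic Discrete Methods, 4 (1983), pp. 404–418.

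[18] M. J. D. Powell and Ph. L. Toint, *On the estimation of sparse Hessian matrices*, SIAM J. Numer. Anal., 16 (1979), pp. 1060–1074.

[19] L. K. Schubert, *Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian*, Math. Comp., 24 (1970), pp. 27–30.

[20] D. V. Steward, *Partitioning and tearing systems of equations*, SIAM J. Numer. Anal., 2 (1965), pp. 345–365.
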